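# Global Convergence of Constrained Predictive Coding in Deep Linear Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance-constrained predictive coding (BioCCPC) is a model of cortical learning that has no error neurons and no weight transport. Its synaptic updates are not the gradient of any function, and it has not been known whether the deep circuit converges or what it learns. We study these questions for the averaged dynamics of the linear circuit, at any depth, with white inputs and non-increasing hidden widths.

For a white, nondegenerate target and a first hidden layer narrower than the input, we solve the whitened objective exactly. For all conductances, every second-order critical point is a global optimum, and the layers rotate step by step from the canonical directions of the input to those of the target.

We then prove two convergence theorems for the circuit with a negative activity penalty; a positive penalty makes silence an attractor. With weak feedback, and faster learning in lower layers, almost every initial state in a given compact set of full-rank states converges to a predictor that is optimal up to the order of the feedback strength. The target and the initial feedback weights are arbitrary. For white targets as above, we also prove convergence to the exact optimum at finite feedback. This requires an output coupling at most a quarter of the other couplings, fast inhibitory plasticity, little somatic decay, and a nearly symmetric initial state with stable inference and moderate output weights.

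## 1 Introduction

A model of cortical credit assignment should use mechanisms available to the cortex, and it should learn. Golkar, Tesileanu, Bahroun, Sengupta and Chklovskii [1] addressed the first requirement. They constrained the covariance of each hidden layer in predictive coding (PC) [2, 3] and obtained BioCCPC, a circuit of multi-compartment pyramidal neurons and local interneurons. Its feedforward and feedback synapses follow different rules, and no cell is dedicated to an error.

Their derivation leaves the second requirement open. To remove weight sharing, they let each layer optimize its own objective, and they point out that the combined update is not a gradient. They solve the problem of one layer with its neighbors frozen, and they identify an implicit error signal on the assumption that learning has already equilibrated. Whether the coupled hierarchy reaches an equilibrium, and whether it is a good one, was examined only in simulations.

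We show that the whitening performed by the interneurons restores a global objective, and that in two regimes the circuit optimizes it. All results concern linear circuits with white inputs and non-increasing hidden widths.

**Contributions**

- For white nondegenerate targets and a first hidden layer narrower than the input, we find all optima of the whitened objective and show that there are no spurious ones. This holds at every depth and for all conductances (Theorem 1).
- For weak feedback and a negative activity penalty, we prove that the original learning rules reach the error of the best network of the same architecture, up to the order of the feedback strength. This holds almost everywhere on any compact set of full-rank initial states if the rates are staggered across layers, and near isotropic initial states for arbitrary rates (Theorem 2).
- For the data of Theorem 1, fast inhibitory plasticity, small somatic decay and suitable nearly symmetric initial states, we prove convergence to the exact optimum. The condition on the couplings is independent of depth and width (Theorem 3).

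## 2 Related work and review of constrained predictive coding

The closest convergence results concern one layer. Pehlevan et al. [4] proved local stability of the similarity matching network. Lipshutz and Lipshutz [5] proved its convergence from almost every initial state at one ratio of learning rates. Centorrino et al. [6] treated separated time scales, subject to two conjectures. Our proofs share the two-phase outline of [5], in which the state first approaches a constraint set and then descends a potential. One-layer circuits for reduced-rank regression and canonical correlation analysis were derived in [7, 8].

For deep circuits, much of the theory compares a single update with backpropagation [3, 9]. Convergence results for feedback alignment [10, 11] rely on an explicit error pathway. Innocenti et al. [12] showed that a class of saddles of unconstrained linear PC is strict. We know of no earlier global convergence theorem for the deep circuit of [1].

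We borrow several ideas. Matched updates with decay align reciprocal weights [13]. Discrete variational problems on matrix groups conserve a momentum [14]. A spare dimension can destabilize twisted states in synchronization problems [15]. Our Lyapunov functions adapt the classical constructions of Volterra and Krasovskii.

**Notation.** The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are Frobenius, and $\sigma_{\min}$ is the smallest singular value. Data matrices have $T$ columns and are scaled by $T^{-1/2}$, so $ZZ^\top$ is a covariance. "Almost every" refers to Lebesgue measure.

### 2.1 Review of BioCCPC

The layers are $Z_l\in\mathbb R^{d_l\times T}$ for $l=0,\dots,n$, with input $Z_0=X$ and target $Z_n=Y$. Throughout, we assume
$$n\ge3,\qquad XX^\top=I,\qquad d_0\ge d_1\ge\dots\ge d_{n-1}.$$
Write $C_l=Z_lZ_l^\top$ and $K_l=Z_{l+1}Z_l^\top$. We denote the basal and apical weights $W_b^{(l)},W_a^{(l)}$ of [1] by $B_l,A_l$. The interneuron weights enter only through a constant multiple $M_l\succ0$ of $Q^{(l)\top}Q^{(l)}$. A *state* is a tuple $(B,A,M)$.

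**Inference.** In terms of the conductances $g_a^{(l)},g_b^{(l)}>0$ and the activity penalty $c^{(l)}$, put
$$\epsilon_l=g_a^{(l)}/g_b^{(l)},\qquad \gamma_l=1+c^{(l)}/g_b^{(l)},\qquad N_l=\gamma_lI+M_l .$$
The activities relax to the solution of
$$N_lZ_l=B_{l-1}Z_{l-1}+\epsilon_lA_l^\top Z_{l+1},\qquad 1\le l\le n-1.\tag{1}$$
We call inference *stable* if this linear relaxation is asymptotically stable.

**Learning.** Averaged over the data, with unit constraint scale, the rules of [1] are
$$
\begin{aligned}
\dot B_l&=\eta^b_l\,(K_l-B_lC_l), &&0\le l\le n-2,\\
\dot A_l&=\eta^a_l\,(K_l-A_l), &&1\le l\le n-1,\\
\dot M_l&=\eta^q_l\,[(C_l-I)M_l+M_l(C_l-I)], &&1\le l\le n-1,
\end{aligned}\tag{2}
$$
with positive rates. The learned predictor is $\Theta=A_{n-1}B_{n-2}\cdots B_0$.

## 3 A global objective for the circuit

Define *couplings* by $a_0=1$ and $a_l=\epsilon_la_{l-1}$. Let $\mathcal E\subset\mathbb R^T$ be the sum of the row spaces of $X$ and $Y$. Let $\mathcal Z$ be the compact manifold of hidden activities with rows in $\mathcal E$ and $C_1=I,\dots,C_{n-1}=I$. On $\mathcal Z$ define
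$$\Phi(Z)=\sum_{l=0}^{n-1}a_l\|K_l\|^2 .$$
For whitened activities,
$$\min_W\sum_la_l\|Z_{l+1}-W_lZ_l\|^2=\text{const}-\Phi(Z).$$
Maximizing $\Phi$ is therefore the whitened PC problem with precisions $a_l$.

Every equilibrium of (2) satisfies $A_l=B_lC_l$ for $1\le l\le n-2$. The two pathways can thus differ at equilibrium only where a layer is not white. If all hidden layers are white, then $A_l=B_l=K_l$, and (1) is the Lagrange condition for a critical point of $\Phi$.

## 4 Biological interpretation

### 4.1 The sign of the activity penalty

Our convergence theorems take $\gamma_l<1$, that is, $c^{(l)}<0$. This does not require a negative membrane leak. Take any neuron with $g_b+c>0$, and let its basal rule be $\delta W_b\propto(g_av_a+hz)z_{\rm pre}^\top$, where $v_a$ is the apical potential and $h>0$. The substitution
$$g_b'=g_b+c+h,\qquad c'=-h,\qquad W_b'=g_bW_b/g_b'$$
turns it into the neuron of [1] with a negative penalty. The condition therefore says that plateau-driven plasticity is accompanied by a Hebbian term.

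A positive penalty rules out global convergence.

**Proposition 1.** *If all $\gamma_l>1$ and $\epsilon_{n-1}\|YY^\top\|_{\rm op}<\gamma_{n-1}$, then a nonempty open set of states converges to equilibria with $\Theta=0$.*

### 4.2 Features and limitations

Both convergence theorems concern (1)–(2) with finite learning rates and all three kinds of synapse plastic at once. We do not treat sampling noise, nonlinear neurons, expanding hidden layers, or the boundary value $c^{(l)}=0$ used in Proposition 1 of [1]. Theorem 1 covers all conductances, but convergence under strong output coupling remains open. The thresholds $s_*,\epsilon_*,\delta$ below are not explicit and may depend on the depth and the data.

## 5 Theoretical results

Proofs are in the Supplementary Materials. Some statements use the following assumption.

**(W)** *$YY^\top=I$, $d_n\le d_0$, $d_1<d_0$, and the singular values $\rho_1\ge\dots\ge\rho_{d_n}$ of $YX^\top$ lie in $(0,1)$.*

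Centered one-hot labels of balanced classes are white on their span, after rescaling. Write $\rho_i=\cos\varphi_i$. A system of *canonical pairs* consists of orthonormal vectors $u_i$ in the row space of $X$, and orthonormal vectors $w_i$ orthogonal to that space, such that the vectors $v_i=\cos\varphi_i\,u_i+\sin\varphi_i\,w_i$ span the row space of $Y$.

For each $\varphi\in(0,\pi/2)$ there are unique positive angles $\theta_0(\varphi),\dots,\theta_{n-1}(\varphi)$ with
$$\sum_l\theta_l=\varphi,\qquad a_l\sin2\theta_l\ \text{ independent of }l.\tag{3}$$

**The hierarchy rotates the input into the target.** Call $Z\in\mathcal Z$ *second-order critical* if $\Phi$ has zero gradient and negative semidefinite Hessian at $Z$.

**Theorem 1.** *Assume (W), let the couplings be arbitrary, and put $k=\min(d_{n-1},d_n)$. The following are equivalent.*

1. *$Z$ is second-order critical.*
2. *$Z$ is a global maximizer of $\Phi$.*
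3. *For some system of canonical pairs, the row space of each hidden layer $Z_l$ is*
$$\operatorname{span}\{\cos b_{l,i}\,u_i+\sin b_{l,i}\,w_i:\ i\le k\}\oplus\mathcal F_l,\qquad b_{l,i}=\sum_{j<l}\theta_j(\varphi_i),$$
*where $\mathcal F_1\supset\dots\supset\mathcal F_{n-1}$ lie in the row space of $X$ and are orthogonal to $u_1,\dots,u_k$.*

The condition $d_1<d_0$ cannot be dropped. Let all widths and couplings equal one, and let $n\ge4$. Lines that turn by $-(\pi-\varphi_1)/n$ per layer form a strict local maximum that is not global.

**Corollary 1.** *Assume (W). At an equilibrium whose activities maximize $\Phi$,*
$$\Theta=\sum_{i\le k}\chi_i\,(Yv_i)(Xu_i)^\top,\qquad \chi_i=\prod_l\cos\theta_l(\varphi_i)>\rho_i .$$
*If $a_{n-1}$ is the smallest coupling, then $\chi_i-\rho_i\le\sum_{l\le n-2}a_{n-1}/a_l$. If all couplings are equal, then $\chi_i=\cos^n(\varphi_i/n)$.*

Reduced-rank regression is the same sum with gains $\rho_i$. The optimal circuit thus selects the right directions and overestimates their gains. With equal couplings, $\chi_i\to1$ as the depth grows, and the error in direction $i$ tends to $2-2\rho_i$. For $\rho_i<1/2$ this is worse than predicting zero. Weak output coupling removes the bias.

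**With weak feedback, the circuit learns from arbitrary feedback weights.** Call a state *isotropic* if every $B_lB_l^\top$ and every $M_l$ is a positive multiple of the identity. This places no condition on $A$.

**Theorem 2.** *Let $Y$ be arbitrary and $0<\gamma_l<1$. Let $\mathcal K$ be a compact set of states in which every $B_l$ has full row rank. Fix learning rates for which one of the following holds.*

- *(a) The pair $(\eta^b_{l-1},\eta^q_l)$ is $s_l$ times a fixed positive pair, and $s_{l+1}\le s_*s_l$ for all $l$. Here $s_*>0$ is a threshold that depends on $\mathcal K$, the $\gamma_l$ and the fixed pairs.*
- *(b) The rates are arbitrary, and $\mathcal K$ lies in a certain open neighborhood of the isotropic states, which depends on the rates and the $\gamma_l$.*

*Then there are $\epsilon_*,C>0$ such that the following hold whenever $\epsilon=\max_l\epsilon_l\le\epsilon_*$.*

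1. *From every state in $\mathcal K$, inference remains stable, and (2) converges to an equilibrium with white hidden layers and $A_l=B_l$ for $1\le l\le n-2$.*
2. *From almost every state in $\mathcal K$, the limit satisfies*
$$\|Y-\Theta X\|^2\le\min_{\operatorname{rank}\Theta'\le d_{n-1}}\|Y-\Theta'X\|^2+C\epsilon .$$
3. *Under (W), from almost every state in $\mathcal K$, the limiting activities are a global maximizer of $\Phi$.*

The minimum in part 2 is the best error that backpropagation, or any other method, can attain with this architecture. Case (a) covers any absolutely continuous initialization with probability as close to one as desired.

**The feedback need not be weak.** Put $W_l=B_l$ for $l\le n-2$ and $W_{n-1}=A_{n-1}$. Let $H$ be the symmetric block tridiagonal matrix, indexed by the hidden layers, with $H_{ll}=a_{l-1}N_l$ and $H_{l+1,l}=-a_lW_l$. When $A_l=B_l$, inference is stable exactly if $H\succ0$.

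**Theorem 3.** *Assume (W), and assume $a_{n-1}\le a_l/4$ for all $l\le n-2$. Let $\eta^a_l=\eta^b_l=1$ and $\eta^q_l=\eta$. Let $\mathcal K$ be a compact set of states satisfying $A_l=B_l$ for $1\le l\le n-2$, $H\succ0$ at $\gamma=0$, and*
$$\sigma_{\min}(B_l)>\tfrac23\|A_{n-1}\|_{\rm op},\qquad 0\le l\le n-2 .$$
*Then there is $\delta>0$ with the following property. If $0\le\gamma_l\le\delta$ and $\eta\ge1/\delta$, then from every state within distance $\delta$ of $\mathcal K$, inference remains stable and (2) converges. From almost every such state, the limiting activities are a global maximizer of $\Phi$.*

For example, the apical and basal conductances may be equal in every hidden layer but the last, where their ratio is $1/4$. The initial weights need no alignment with the data.

## 6 Conclusion

The layers of BioCCPC pursue separate objectives, but once they are white they share one. For white nondegenerate targets and a narrower first layer, that objective has no spurious optima at any depth. In the regimes of Theorems 2 and 3, the local rules reach its optimum from almost every admissible state.

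The solution makes testable predictions about the model. Target information enters the hierarchy in angular steps fixed by (3). Reciprocal weights become equal wherever activity is decorrelated. Strong top-down coupling produces overconfident predictions.

## Broader impact

This work is a mathematical analysis of an existing model and has no direct application that we expect to cause harm.

---

# Supplementary Materials

## A Preliminary results

Put $R_l=K_l-W_l$ for $0\le l\le n-1$, $D_l=C_l-I$ for $0\le l\le n-1$, and $\Delta_l=A_l-B_l$ for $1\le l\le n-2$. Note that $D_0=0$. Define
$$L(W,N,Z)=\sum_{l=0}^{n-1}a_l\big(\tfrac12\|W_l\|^2-\langle W_l,K_l\rangle\big)+\tfrac12\sum_{l=1}^{n-1}a_{l-1}\langle N_l,D_l\rangle .$$
This function is quadratic in $Z$ with Hessian $H\otimes I$. When $\Delta=0$, equation (1) says $\partial_ZL=0$. On $\mathcal Z$ the function does not depend on $N$:
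$$L=\tfrac12\sum_la_l\|R_l\|^2-\tfrac12\Phi(Z).\tag{4}$$
Let $F(W)$ be the minimum of (4) over $\mathcal Z$. Call $W$ *regular* if there are symmetric $N_l$ such that $H\succ0$ and the unconstrained minimizer of $L$ in $Z$ lies in $\mathcal Z$.

**Lemma 1.** *The regular weights form an open set. On it, the multiplier $N(W)$ and minimizer $Z(W)$ are unique and analytic, and $\nabla_{W_l}F=-a_lR_l$. If $\nabla F(W)=0$ and $\nabla^2F(W)\succeq0$, then $Z(W)$ is second-order critical.*

*Proof.* The unconstrained minimizer is also the unique minimizer of (4) on $\mathcal Z$. It determines $N$ through (1).

Vary $N$ with $W$ fixed, and put $\hat N=\operatorname{diag}(a_{l-1}\delta N_l)$. Then $\delta Z=-H^{-1}\hat NZ$, so
$$\sum_la_{l-1}\langle\delta N_l,\delta D_l\rangle=-2\operatorname{tr}(Z^\top\hat NH^{-1}\hat NZ)<0\quad\text{for }\delta N\ne0.\tag{5}$$
The implicit function theorem gives openness and analyticity. The gradient formula follows because $L$ is stationary in $N$ and $Z$.

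By (4), the function $Z'\mapsto-\tfrac12\Phi(Z')-F(K(Z'))$ is nonnegative on $\mathcal Z$. If $\nabla F(W)=0$, then $K(Z(W))=W$, and this function vanishes at $Z(W)$. At that point, therefore, $d\Phi=0$ and $-\tfrac12\nabla^2\Phi\succeq\nabla^2F[dK,dK]\succeq0$. ∎

**Lemma 2.** *Let a vector field $v$ and a function $\mathcal L$ be analytic on an open set $U$. Suppose that, for some $\kappa>0$,*
$$\langle\nabla\mathcal L,v\rangle\le-\kappa|v|^2,\qquad\kappa|\nabla\mathcal L|\le|v| .$$
*Then every trajectory that stays in a compact subset of $U$ converges to a zero of $v$. The initial points whose limit has $\nabla^2\mathcal L\not\succeq0$ form a null set.*

*Proof.* We have $\dot{\mathcal L}\le-\kappa^2|\nabla\mathcal L||\dot x|$, and $\dot{\mathcal L}=0$ implies $\dot x=0$. For analytic $\mathcal L$, a precompact curve with these two properties converges to a point, by the Łojasiewicz inequality [16]. The limit is a zero of $v$ and of $\nabla\mathcal L$.

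At the limit put $J=Dv$ and $G=\nabla^2\mathcal L$. Expanding the hypotheses gives $x^\top GJx\le-\kappa^3|Gx|^2$. Along $\dot x=Jx$, the form $q=x^\top Gx$ therefore satisfies $\dot q\le-\kappa'|q|$ for some $\kappa'>0$. If $q(0)<0$, then $q\to-\infty$ exponentially, so $J$ has an eigenvalue with positive real part.

By the center-stable manifold theorem [17], such a zero has a neighborhood in which all forward orbits that never leave lie on a submanifold of positive codimension. Countably many of these neighborhoods cover all such zeros. The time-$j$ maps of the flow, for $j\in\mathbb N$, are local diffeomorphisms, so they pull null sets back to null sets. ∎

**Proof of Proposition 1.** The points with $B_0=0$, $A=0$, $M=0$ and arbitrary $B_1,\dots,B_{n-2}$ are equilibria. The linearization in $(B_0,A,M)$ is block triangular. Its diagonal blocks are $\eta^b_0(\gamma_1^{-1}-1)$ for $B_0$, $-\eta^a_l$ for $A_l$ with $l\le n-2$, $\eta^a_{n-1}(\epsilon_{n-1}YY^\top/\gamma_{n-1}-I)$ for $A_{n-1}$, and $-2\eta^q_l$ for $M_l$. All are negative definite. The velocities of the other $B_l$ are quadratic in these variables. Hence all nearby states converge to equilibria with $B_0=0$. ∎

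## B Proof of Theorem 1 and its corollary

### B.1 The angles (3) exist and are unique

Put $\psi_l=2\theta_l$, and let $a_j$ be a smallest coupling. Any solution has $\sin\psi_l\le\sin\psi_j$ and $\psi_l+\psi_j<\pi$ for $l\ne j$. Hence $\psi_l<\pi/2$, and
$$\psi_l=\arcsin\big((a_j/a_l)\sin\psi_j\big).$$
With these values, the total $g(\psi_j)=\sum_l\psi_l$ is continuous on $[0,\pi]$, with $g(0)=0$ and $g(\pi)=\pi$. Wherever $0<g<\pi$,
$$g'=1+\cot\psi_j\sum_{l\ne j}\tan\psi_l>0 .$$
This is clear for $\psi_j\le\pi/2$. For $\psi_j>\pi/2$ it follows from $\sum_{l\ne j}\tan\psi_l\le\tan\sum_{l\ne j}\psi_l<\tan(\pi-\psi_j)$. So $g$ takes each value in $(0,\pi)$ exactly once.

### B.2 A conserved commutator

Let $Z$ be second-order critical. We prove statement 3. Put $P_l=Z_l^\top Z_l$. These are orthogonal projections on $\mathcal E$, and $\Phi=\sum_l a_l\operatorname{tr}P_lP_{l+1}$. We call the pair $(P_l,P_{l+1})$ *edge $l$*.

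Stationarity says that each hidden $P_l$ commutes with $a_{l-1}P_{l-1}+a_lP_{l+1}$. Equivalently, the skew matrix
$$\Omega=a_l(P_{l+1}P_l-P_lP_{l+1})$$
does not depend on $l$. It satisfies $\Omega P_l=(I-P_l)\Omega$ for $0\le l\le n$. Every $P_l$ therefore preserves $\mathcal E_0=\ker\Omega$, and also each eigenspace $\mathcal E_\omega$ of $-\Omega^2$ with eigenvalue $\omega^2>0$.

On $\mathcal E_0^\perp$, the map $\Omega$ exchanges the range and kernel of $P_l$. All the $P_l$ thus have the same rank $m$ there, and $m\le k$. Put $\mathcal F_l=\operatorname{ran}P_l\cap\mathcal E_0$, which has dimension $d_l-m$.

### B.3 The subspaces $\mathcal F_l$ are nested

Work inside $\mathcal E_0$, where $P_l$ and $P_{l+1}$ commute. Label their joint eigenspaces $11,10,01,00$ by the two eigenvalues. For skew $\Gamma$, expansion in these blocks gives
$$\operatorname{tr}(P_le^{t\Gamma}P_{l+1}e^{-t\Gamma})=\text{const}+t^2\big(\|\Gamma^{10,01}\|^2-\|\Gamma^{11,00}\|^2\big)+O(t^3).\tag{6}$$
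Given skew $\Gamma_0,\dots,\Gamma_{n-1}$ with sum zero, rotate layer $l$ by $\exp(t\sum_{i<l}\Gamma_i)$. The end layers stay fixed. The relative rotation at edge $l$ is $\exp(t\Gamma_l+O(t^2))$. Since (6) has no linear term, that edge changes as in (6) with $\Gamma=\Gamma_l$.

Suppose that some edge $j$ has unit vectors $f$ in its space $10$ and $g$ in its space $01$. Put $\Gamma^*=fg^\top-gf^\top$. For $l\ne j$, let $\mathfrak g_l$ be the space of skew matrices whose $(11,00)$ block at edge $l$ vanishes. Let $\mathfrak g_j$ be the space of those whose $(11,00)$ and $(10,01)$ blocks at edge $j$ both vanish.

If $\Gamma^*=\sum_l\Gamma_l'$ with $\Gamma'_l\in\mathfrak g_l$, take $\Gamma_j=\Gamma^*-\Gamma_j'$ and $\Gamma_l=-\Gamma'_l$ for $l\ne j$. Then edge $j$ gains at second order and no edge loses. This contradicts second-order criticality.

Hence there is a skew $\Lambda$ orthogonal to every $\mathfrak g_l$, with $g^\top\Lambda f\ne0$. At each edge $l\ne j$, the matrix $\Lambda$ connects only the spaces $11$ and $00$, so $P_l\Lambda=P_{l+1}\Lambda$. At edge $j$, it maps $10$ into $01$. The nonzero vector $y=\Lambda f$ thus satisfies
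$$P_0y=P_jy=0,\qquad P_ny=P_{j+1}y=y .$$
This contradicts $\rho_{d_n}>0$.

At every edge, therefore, one of $\mathcal F_l,\mathcal F_{l+1}$ contains the other. Comparing dimensions gives $\mathcal F_0\supset\dots\supset\mathcal F_{n-1}$. Since $\rho_1<1$, we have $\mathcal F_{n-1}\cap\mathcal F_n=0$. One of these two spaces is then zero, so $m=k$.

Since $d_0>d_1$, we can also fix a unit vector $f\in\mathcal F_0$ that is orthogonal to every hidden layer.

### B.4 The chain is not twisted

Work in one space $\mathcal E_\omega$, where $J=\Omega/\omega$ is orthogonal and $J^2=-I$. Let $e\in\operatorname{ran}P_l$ be a unit principal vector of edge $l$, meaning $P_lP_{l+1}e=\cos^2\theta\,e$ with $\theta\in[0,\pi/2]$. The definition of $\Omega$ gives
$$a_l\sin\theta\cos\theta=\omega,\qquad P_{l+1}e=\cos\theta\,(\cos\theta\,e+\sin\theta\,Je).$$
Thus $\theta$ equals $\alpha_l$ or $\pi/2-\alpha_l$, where $\alpha_l=\tfrac12\arcsin(2\omega/a_l)\in(0,\pi/4]$. The map $e\mapsto\cos\theta\,e+\sin\theta\,Je$ extends linearly to an isometry $\tau_l$ from $\operatorname{ran}P_l$ onto $\operatorname{ran}P_{l+1}$. A *thread* is a sequence of unit vectors $e_l\in\operatorname{ran}P_l$ with $e_{l+1}=\tau_le_l$.

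*Claim.* Suppose that, for each $l$, all principal angles occurring in the expansion of $e_l$ are at least $\beta_l\in(0,\pi/2)$. Then $\sum_l\beta_l\le\pi/2$.

To prove this, take numbers $s_0,\dots,s_n$ with $s_n=0$. Rotate each hidden layer $l$ by the angle $ts_l$ in the plane of $e_l$ and $f$. Let $\mathbb E_l$ denote the average over the principal angles of edge $l$, weighted by the squared components of $e_l$. Write $s=s_l$ and $s'=s_{l+1}$. For $1\le l\le n-2$, the coefficient of $t^2$ in $\operatorname{tr}P_lP_{l+1}$ is
$$-\mathbb E_l\big[(s^2+s'^2)\cos^2\theta-2ss'\cos\theta\big].\tag{7}$$
At edge $0$ the coefficient is $s'^2\,\mathbb E_0\sin^2\theta$, which exceeds (7) by $\mathbb E_0(s\cos\theta-s')^2\ge0$. At edge $n-1$ it exceeds (7) by $s^2|P_nf|^2\ge0$. Second-order criticality and $a_l=\omega/(\sin\theta\cos\theta)$ therefore imply
$$\sum_l\mathbb E_l\,q(\theta;s_l,s_{l+1})\ge0,\qquad q(\theta;s,s')=\frac{(s^2+s'^2)\cos\theta-2ss'}{\sin\theta}.$$
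We have $\partial_\theta q=-(s^2+s'^2-2ss'\cos\theta)/\sin^2\theta\le0$. Hence also $\sum_lq(\beta_l;s_l,s_{l+1})\ge0$.

Suppose that $\sum_l\beta_l>\pi/2$. After decreasing the $\beta_l$ slightly, we may assume that no partial sum $b_l=\sum_{i<l}\beta_i$ equals $\pi/2$. Choose $j$ with $b_j<\pi/2<b_{j+1}$. Set $s_l=\cos b_l$ for $l\le j$, and $s_l=0$ for $l>j$. For $l<j$,
$$q(\beta_l;s_l,s_{l+1})=\sin b_l\cos b_l-\sin b_{l+1}\cos b_{l+1}.$$
The sum over all edges is then
$$-\sin b_j\cos b_j+\cos^2b_j\cot\beta_j=\frac{\cos b_j\cos b_{j+1}}{\sin\beta_j}<0 .$$
This contradiction proves the claim.

Call an edge *long* if it has a principal angle greater than $\pi/4$. If edge $j$ is long, apply the claim to the thread through a corresponding principal vector. This gives $\sum_{l\ne j}\alpha_l\le\alpha_j$. Since $n\ge3$, at most one edge is long.

On an edge that is not long, every vector is principal. Choose an orthonormal principal basis at the long edge, or at any edge if none is long, and extend it to threads. Each thread lies in the plane spanned by $u=e_0$ and $w=Je_0$. These planes are mutually orthogonal and invariant under every $P_l$.

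In each plane the layers are lines. They turn by positive angles $\theta_l$ with $a_l\sin2\theta_l=2\omega$, and the total angle $\varphi$ is at most $\pi/2$. Thus $\cos\varphi$ is one of the $\rho_i$, the pair $(u,w)$ is canonical, and $\theta_l=\theta_l(\varphi)$ by B.1. Taking all $\omega$ together gives $k$ such planes.

### B.5 The leading pairs are selected

If $k=d_n$, all pairs are used. Otherwise $\mathcal F_{n-1}=0$, and the unused pairs can be chosen in $\mathcal E_0$. Suppose that an unused pair $(u',w')$ has angle $\varphi'$ smaller than the angle $\varphi$ of a used pair $(u,w)$. The last hidden layer contains $\cos b\,u+\sin b\,w$ for some $0<b<\varphi$.

Rotate all hidden layers by the angle $t\cos\varphi'/\cos\varphi$ in the plane $(u,u')$, and by $t\sin\varphi'/\sin\varphi$ in the plane $(w,w')$. This rotation commutes with $P_0$, so only the last edge changes. The coefficient of $t^2$ in $\operatorname{tr}P_{n-1}P_n$ is $h'(h'-h)$, where
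$$h=\cos(\varphi-b),\qquad h'=\frac{\cos b\cos^2\varphi'}{\cos\varphi}+\frac{\sin b\sin^2\varphi'}{\sin\varphi}.$$
But
$$h'-h=(\cos^2\varphi'-\cos^2\varphi)\Big(\frac{\cos b}{\cos\varphi}-\frac{\sin b}{\sin\varphi}\Big)>0,$$
which contradicts second-order criticality. So statement 1 implies statement 3.

All configurations in statement 3 have the same value,
$$\Phi=\sum_{i\le k}\sum_la_l\cos^2\theta_l(\varphi_i)+\sum_{l\le n-2}a_l(d_{l+1}-k).$$
A global maximizer exists and is second-order critical, so this value is the maximum. Hence 3 implies 2, and 2 implies 1. ∎

**Proof of Corollary 1.** At equilibrium, $\Theta=K_{n-1}\cdots K_0=YP_{n-1}\cdots P_1X^\top$. The space $\mathcal F_{n-1}$ is orthogonal to the rows of $Y$, which gives the formula. The inequality $\chi_i>\rho_i$ follows from $\cos(x+y)<\cos x\cos y$ for $x,y\in(0,\pi/2)$.

If $a_{n-1}$ is smallest, B.1 gives $\theta_l\le\frac\pi4a_{n-1}/a_l$ for $l\le n-2$. Also $\chi_i\le\cos\theta_{n-1}\le\rho_i+\sum_{l\le n-2}\theta_l$. For equal couplings, $\theta_l=\varphi_i/n$ solves (3). ∎

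## C Proof of Theorem 2

### C.1 The circuit without feedback

Set all $\epsilon_l=0$, and put $\mu_l=1-\gamma_l>0$. Consider the compact set of equilibria
$$\mathcal M=\{B_lB_l^\top=I,\ N_l=I,\ A_l=K_l\}.$$
For hidden layer $l$, write $B=B_{l-1}$, $S=BB^\top$ and $C_-=C_{l-1}$, and drop the other indices. Then
$$\dot B=\eta^b(N^{-1}-I)BC_-,\qquad C=N^{-1}BC_-B^\top N^{-1}.$$

*Local attraction.* To first order, the pair $(S-I,N-I)$ evolves under the Hurwitz matrix
$$\begin{pmatrix}0&-2\eta^b\\2\eta^q\mu&-4\eta^q\mu\end{pmatrix},$$
with forcing $O(\|C_--I\|)$ from lower layers. Each $A_l-K_l$ decays, with forcing bounded by these pairs. Add quadratic Lyapunov functions for the pairs, with weights that decrease rapidly in $l$, and add a small multiple of $\sum_l\|A_l-K_l\|^2$. Near $\mathcal M$, the result $\mathcal V$ is comparable to $\operatorname{dist}(\cdot,\mathcal M)^2$ and satisfies $\dot{\mathcal V}\le-\kappa\mathcal V$. In particular, the basin $\mathcal O$ of $\mathcal M$ is open.

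*Global attraction of one layer.* The function
$$V=\frac{\operatorname{tr}S-\log\det S}{2\eta^b}+\frac{\operatorname{tr}M-\mu\log\det M}{2\eta^q}$$
has compact sublevel sets in $\{S\succ0,\ M\succ0\}$. If $C_-=I$, then $S=NCN$. Using $M-\mu I=N-I$, we get
$$
\begin{aligned}
\dot V&=\operatorname{tr}[(N^{-1}-I)(S-I)]+\operatorname{tr}[(C-I)(N-I)]\\
&=-\operatorname{tr}[C(N-I)^2]-\operatorname{tr}(N+N^{-1}-2I)\le0 .
\end{aligned}
$$
Equality along an orbit forces $N\equiv I$. Then $\dot M=0$, so $C=S=I$. By LaSalle's principle, the layer converges to $S=N=I$. By local stability, this convergence is uniform on compact sets.

*Case (a).* We show by induction on $l$ that layer $l$ converges at rate $O(e^{-\kappa s_lt})$, uniformly on $\mathcal K$ and for all sufficiently small $s_*$. The first layer has $C_-=I$. In its own time $t'=s_lt$, a later layer sees $C_--I=O(e^{-\kappa t'/s_*})$, whose integral is $O(s_*)$. For small $s_*$ it therefore stays in the compact set $\{V\le\max_{\mathcal K}V+1\}$. On bounded intervals of $t'$ it is within $O(s_*)$ of the unforced orbit. It thus enters the region of local attraction, where it converges exponentially. The $A_l$ follow the $K_l$. Hence $\mathcal K\subset\mathcal O$.

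*Case (b).* From an isotropic state, all the matrices $S,M,C$ remain scalar. Suppose inductively that $C_-=(1+e(t))I$, where $e(t)$ decays exponentially. Since $N\succeq\gamma I$, the additional term in $\dot V$ is $O(|e|(1+\operatorname{tr}S))=O(|e|(1+|V|))$. By Gronwall's inequality, $V$ stays bounded. The argument for (a), started at a late time, gives exponential convergence. So the open set $\mathcal O$ contains all isotropic states. We take it as the neighborhood in (b).

*Restoring weak feedback.* Fix a small $\delta>0$, and let $U$ be the $\delta$-neighborhood of $\mathcal M$. With feedback, $\dot{\mathcal V}\le-\kappa\mathcal V+O(\epsilon)$. For small $\epsilon$, a fixed compact sublevel set of $\mathcal V$ inside $U$ is therefore forward invariant. By continuous dependence and compactness, all trajectories from $\mathcal K$ enter it within a bounded time, and they remain in a fixed compact set until then.

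After conjugation by $\operatorname{diag}(\sqrt{a_{l-1}})$, the matrix of the system (1) is $\operatorname{diag}(N_l)+O(\sqrt\epsilon)$. Inference is thus stable throughout.

### C.2 A Lyapunov function at positive feedback

The teaching signal reaches different layers at different orders in $\epsilon$. We handle this with a weighted norm. Assign $W_{l-1},R_{l-1},\Delta_{l-1},N_l,D_l,Z_l$ and their variations to *level* $l$, for $1\le l\le n$, whenever they are defined. Put
$$|x|_a^2=\sum_la_{l-1}\|x_l\|^2,$$
where $x_l$ is the component at level $l$. Two operations shrink this norm by a factor of at most $\sqrt\epsilon$:

- moving a quantity from level $l$ to level $l+1$;
- multiplying a quantity at level $l+1$ by $\epsilon_l$ and moving it to level $l$.

Work in $U$, with $\epsilon\le\delta^2$. Constants in $O(\cdot)$ are independent of $\delta$ and of the $\epsilon_l$.

Let $\xi=(\delta W,\delta\Delta,\delta N)$ be any variation of the state. Differentiating (1) gives
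$$N_l\delta Z_l-B_{l-1}\delta Z_{l-1}-\epsilon_lA_l^\top\delta Z_{l+1}=\delta W_{l-1}Z_{l-1}-\delta N_lZ_l+\epsilon_l\,\delta A_l^\top Z_{l+1}.$$
In the weighted norm, the operator on the left is $I+O(\delta)$. Write $\approx$ for equality up to an error of weighted norm $O(\delta)|\xi|_a$. Then $\delta Z_l\approx\delta W_{l-1}Z_{l-1}-\delta N_lZ_l$. Since $R$ and $D$ are $O(\delta)$ on $U$, it follows that, for $1\le l\le n-1$,
$$
\begin{gathered}
\delta R_{l-1}\approx-\delta N_lW_{l-1},\qquad \delta R_{n-1}\approx-\delta W_{n-1},\\
\delta D_l\approx\delta W_{l-1}W_{l-1}^\top+W_{l-1}\delta W_{l-1}^\top-2\delta N_l .
\end{gathered}\tag{8}
$$

Let $r=(R,\Delta,D)$ and $\zeta_l=2\eta^q_l\mu_l$. Let $\eta_l$ be the learning rate of $W_l$. Up to errors $O(\delta)|r|_a$, the rules (2) read
$$\dot W_l=\eta_lR_l,\qquad\dot N_l=\zeta_lD_l,\qquad\dot\Delta_l=(\eta_l^a-\eta_l^b)R_l-\eta^a_l\Delta_l .\tag{9}$$
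The term $-\eta_lW_lD_l$ in $\dot B_l$ belongs to the error, because it moves $D_l$ up one level. By (9), the velocity $v$ has $|v|_a$ comparable to $|r|_a$.

Evaluate $L$ at the solution of (1). Then $\partial_{Z_l}L=a_l\Delta_l^\top Z_{l+1}$ for $l\le n-2$, and $\partial_{Z_{n-1}}L=0$. These derivatives contribute $O(\sqrt\epsilon)|r|_a^2$ to $\dot L$. Hence
$$\dot L=-\sum_la_l\eta_l\|R_l\|^2+\tfrac12\sum_la_{l-1}\zeta_l\|D_l\|^2+O(\delta)|r|_a^2 .$$
To dominate the positive term, define
$$\mathcal Q=\sum_{l=1}^{n-1}a_{l-1}\Big(\frac{\|R_{l-1}\|^2}{\zeta_l}+\frac{\|D_l\|^2}{2\eta_{l-1}}\Big).$$
Apply (8) with $\xi=v$, and use (9). The terms $\mp2\langle R_{l-1},D_lW_{l-1}\rangle$ cancel, leaving
$$\dot{\mathcal Q}=-\sum_la_{l-1}\frac{2\zeta_l}{\eta_{l-1}}\|D_l\|^2+O(\delta)|r|_a^2 .$$
Finally, (9) gives
$$\tfrac d{dt}|\Delta|_a^2\le-\kappa|\Delta|_a^2+O(|R|_a^2)+O(\delta)|r|_a^2 .$$

Set $\mathcal L=L+\kappa_1\mathcal Q+\kappa_2|\Delta|_a^2$. Choose $\kappa_1$ large and $\kappa_2$ small, and then choose $\delta$ small. We obtain $\dot{\mathcal L}\le-\kappa|r|_a^2$ on $U$. For fixed $\epsilon_l>0$, the gradient of $\mathcal L$ is bounded by a multiple of $|r|_a$. Lemma 2 now shows that every trajectory converges to a state with $r=0$. This proves part 1.

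### C.3 Almost every limit is second-order critical

At such a limit $H\succ0$, so $W$ is regular and $\nabla F(W)=0$. On the submanifold $\{\Delta=0,\ N=N(W)\}$ we have $D=0$ and
$$\mathcal L=F+\kappa_1\sum_{l=1}^{n-1}a_{l-1}\|R_{l-1}\|^2/\zeta_l .$$

Suppose that $\nabla^2F$ has an eigenvalue $-\lambda<0$ with respect to the weighted inner product, with unit eigenvector $\delta W$. Then $\delta R=\lambda\,\delta W$. Since $\delta D=0$, equation (8) gives
$$2\delta N_l\approx\delta W_{l-1}W_{l-1}^\top+W_{l-1}\delta W_{l-1}^\top,$$
and in particular $|\delta N|_a=O(1)$. Using (8) again,
$$\lambda=\langle\delta R,\delta W\rangle_a=-|\delta N|_a^2-a_{n-1}\|\delta W_{n-1}\|^2+O(\delta).$$
Thus $\lambda=O(\delta)$. The second derivative of $\mathcal L$ in this direction is $-\lambda+O(\kappa_1\lambda^2)$, which is negative for small $\delta$.

By Lemma 2, such limits attract only a null subset of $U$, and hence only a null subset of $\mathcal K$. By Lemma 1, almost every limit is second-order critical. Theorem 1 then gives part 3.

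### C.4 The prediction error

Consider a second-order critical limit, with $Y$ arbitrary. Multiplying (1) on the right by $I-Z_{l-1}^\top Z_{l-1}$ shows that $Z_l=B_{l-1}Z_{l-1}+O(\epsilon)$. Since $C_{n-1}=I$, the product $B_{n-2}\cdots B_0$ is within $O(\epsilon)$ of a matrix $\bar B$ with orthonormal rows.

Put $\Pi=\bar B^\top\bar B$ and $\Sigma=XY^\top YX^\top$. Then $\Theta=YX^\top\Pi+O(\epsilon)$, so
$$\|Y-\Theta X\|^2=\|Y\|^2-\operatorname{tr}\Pi\Sigma+O(\epsilon).$$

Take unit vectors $u\in\operatorname{ran}\Pi$ and $w\in\ker\Pi$. Rotate all hidden layers together in the plane of $X^\top u$ and $X^\top w$. Only the last term of $\Phi$ changes. After division by $a_{n-1}$, the first- and second-order conditions give
$$u^\top\Sigma w=O(\epsilon),\qquad w^\top\Sigma w-u^\top\Sigma u\le C'\epsilon$$
for a constant $C'$. Hence $\Pi$ projects onto a leading eigenspace of
$$\Pi\Sigma\Pi+(I-\Pi)\Sigma(I-\Pi)+C'\epsilon\,\Pi=\Sigma+O(\epsilon).$$
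So $\operatorname{tr}\Pi\Sigma$ is within $O(\epsilon)$ of the sum of the $d_{n-1}$ largest eigenvalues of $\Sigma$. By the Eckart–Young theorem, $\|Y\|^2$ minus that sum is the minimum in part 2. ∎

## D Proof of Theorem 3

### D.1 The interneurons whiten all layers at once

Fix $W$ such that $W_0,\dots,W_{n-2}$ have full row rank, and take $\Delta=0$ and $\gamma=0$. On $\{N:H\succ0\}$ define
$$g(N)=\min_ZL=\text{const}-\tfrac12\operatorname{tr}(\Psi^\top H^{-1}\Psi)-\tfrac12\sum_la_{l-1}\operatorname{tr}N_l .$$
Here $\Psi$ has first block $a_0W_0X$, last block $a_{n-1}W_{n-1}^\top Y$, and zero blocks in between.

Suppose that $H\succeq0$ has a kernel vector $p$ with $p^\top\Psi=0$. The row spaces of $X$ and $Y$ intersect trivially, so $W_0^\top p_1=0$, and hence $p_1=0$. The successive block rows of $Hp=0$ then give $W_l^\top p_{l+1}=0$ for $l=1,\dots,n-2$. So $p=0$.

Every nonzero kernel vector therefore has $\Psi^\top p\ne0$. For $H\succ0$ we have $\operatorname{tr}(\Psi^\top H^{-1}\Psi)\ge|\Psi^\top p|^2/(p^\top Hp)$. It follows that $g\to-\infty$ at the boundary of its domain. It also tends to $-\infty$ at infinity, because $N_l\succ0$.

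Thus $g$ has compact superlevel sets and attains its maximum. Since $\nabla_{N_l}g=\tfrac12a_{l-1}D_l$, the weights $W$ are regular. With $W$ frozen, the lateral rule gives
$$\dot g=\eta\mathcal D,\qquad\mathcal D=\sum_la_{l-1}\operatorname{tr}(D_lM_lD_l).$$
By LaSalle's principle and Lemma 1, $N\to N(W)$ from every initial value with $H\succ0$.

### D.2 The weights keep full rank

Let $Z=Z(W)$, and fix $l\le n-2$. Multiplying $Z_{l+1},\dots,Z_{n-1}$ on the right by an orthogonal map $O$ of $\mathcal E$ preserves $\mathcal Z$. Since $Z$ minimizes $L$ there, $O=I$ maximizes $\langle O,\Xi\rangle$, where
$$\Xi=a_lZ_{l+1}^\top W_lZ_l+a_{n-1}Z_{n-1}^\top W_{n-1}^\top Y .$$
Hence $\Xi$ is symmetric and positive semidefinite.

Put $\sigma=\sigma_{\min}(W_l)$ and $\nu=\|W_{n-1}\|_{\rm op}$. Take unit singular vectors with $W_lp=\sigma p'$ and $W_l^\top p'=\sigma p$. Put $z=Z_l^\top p$ and $z'=Z_{l+1}^\top p'$. Then
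$$\Xi z=a_l\sigma z'+e,\qquad\Xi z'=\Xi^\top z'=a_l\sigma z+e',\qquad |e|,|e'|\le a_{n-1}\nu .$$
Subtracting gives $(\Xi+a_l\sigma I)(z-z')=e-e'$, so $|z-z'|\le2a_{n-1}\nu/(a_l\sigma)$. If $h_l:=\sigma-\frac23\nu$ is positive, this bound is at most $3/4$. Then
$$p'^\top K_lp=1-\tfrac12|z-z'|^2\ge\tfrac{23}{32}.$$

Now let $\dot W=K(Z(W))-W+E(t)$, with an error $E$. Singular values are Lipschitz in time. At almost every time, the derivative of an extreme singular value is $p'^\top\dot W_lp$ for a corresponding singular pair. Since $\|K_l\|_{\rm op}\le1$, we obtain, almost everywhere while all $h_l>0$,
$$\tfrac d{dt}\|W_l\|_{\rm op}\le1-\|W_l\|_{\rm op}+\|E\|,\qquad\dot h_l\ge\tfrac5{96}-h_l-2\|E\| .$$
The first inequality also holds for $l=n-1$. Choose $b>1$ and $0<h_*<5/96$ so that the compact set
$$\mathcal W=\{W:\ \|W_l\|_{\rm op}\le b\ \text{ for }l\le n-1,\quad h_l\ge h_*\ \text{ for }l\le n-2\}$$
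contains the weights of $\mathcal K$ in its interior. By D.1, this set consists of regular weights. It is forward invariant as long as $\|E\|$ is small enough.

### D.3 Finite lateral rate and unequal weights

By (5), the triple $(W,\Delta,D)$ gives analytic coordinates near the compact set $\{W\in\mathcal W,\ \Delta=0,\ N=N(W)\}$. On a small neighborhood of this set, and for small $\gamma$, inference is stable and the $M_l$ are uniformly positive definite. The left side of (5) remains uniformly negative definite there.

Since $\dot N_l=\eta(D_lM_l+M_lD_l)$, we have on this neighborhood, with $r=(R,\Delta,D)$,
$$
\begin{aligned}
\dot{\mathcal D}&\le-\kappa\eta\|D\|^2+O(\|D\|\|r\|),\\
\dot\Delta_l&=-\Delta_l+B_lD_l,\\
\dot W&=K(Z(W))-W+O(\|D\|+\|\Delta\|).
\end{aligned}\tag{10}
$$
The constants do not depend on $\eta$. The term $O(\eta\|D\|^3)$ that comes from $\dot M$ has been absorbed in the first line.

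Choose $\delta_1$ small, then $\delta_2$ much smaller, and then $\eta$ large. By (10) and D.2, the compact set
$$\mathcal T=\{W\in\mathcal W,\ \|\Delta\|\le\delta_1,\ \mathcal D\le\delta_2^2\}$$
is forward invariant.

In the time variable $\eta t$, trajectories that start near $\mathcal K$ are small perturbations of the frozen-weight flow of D.1. That flow carries each point of $\mathcal K$ into the interior of $\mathcal T$, and keeps $H\succ0$. By continuous dependence and compactness, for small $\delta$ all the trajectories in the theorem enter $\mathcal T$, with stable inference throughout.

Lemma 1 and (10) give
$$\dot F\le-\kappa\|R\|^2+O(\|D\|^2+\|\Delta\|^2).$$
Set $\mathcal L=F+\kappa_1\|\Delta\|^2+\mathcal D$. Take $\kappa_1$ large, and then $\eta$ large. Then $\dot{\mathcal L}\le-\kappa\|r\|^2$ near $\mathcal T$. For fixed $\eta$, the speed is comparable to $\|r\|$, and $\nabla\mathcal L=O(\|r\|)$.

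By Lemma 2, every trajectory converges, and almost every limit has $\nabla^2\mathcal L\succeq0$. Since $\mathcal L=F$ on $\{\Delta=0,\ D=0\}$, such a limit has $\nabla F=0$ and $\nabla^2F\succeq0$. By Lemma 1 its activities are second-order critical, and by Theorem 1 they maximize $\Phi$. ∎
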